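# Only Gaussian Treatments Need Interventions in Confounded Additive Noise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a confounded additive noise model (ANM), several treatments and an outcome share a hidden multivariate Gaussian confounder. Known designs for identifying all average causal effects (ACEs) use more interventions as the number of treatments grows. We give each variable an additional private noise term of unknown law, and show that interventions are needed only for treatments whose private noise is Gaussian or absent. For Lipschitz mechanisms, the observational distribution determines the graph, the mechanisms and all ACEs **if and only if** there is no such treatment. This requires no moment, faithfulness, sparsity, nonlinearity or genericity assumption. When $k$ treatments may be Gaussian, we characterize the sufficient designs and find their exact minimum size, which is about $\log_2 k$. The proofs rest on a linearization theorem, valid under arbitrary additional confounding: indistinguishable nonlinear models differ only by a constant matrix. The identification results extend to generic bounded confounders and, for light-tailed noise, to all continuous mechanisms.

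## 1 Introduction

A system with $n$ treatments has $2^n$ sets of treatments on which one could intervene. Hidden confounding generally prevents their effects from being computed from observations, and running every experiment is infeasible. Structural assumptions can close this gap.

Elahi, Ghasemi and Kocaoglu (2024) study ANMs whose noise is multivariate Gaussian with unknown covariance. They show that $O(d\log^3 n)$ interventions suffice, with high probability, to recover a graph of degree $d$ and all ACEs. Their work raises the question of which interventions a Gaussian confounder really forces us to perform.

In their model the Gaussian vector is the only source of randomness. Suppose that each variable also has an independent disturbance of its own. We show that if these disturbances are non-Gaussian, however slightly, no intervention is needed. This holds even when every pair of variables is both adjacent and confounded. Our contributions are as follows.

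- We describe exactly which Lipschitz ANMs a collection of interventions cannot distinguish. The causal order is unknown, and the noise is arbitrary apart from having a Gaussian summand (Theorem 1).
- Under Gaussian confounding, we prove that a Lipschitz ANM is identifiable from observations exactly when no treatment has Gaussian noise. Identifiability survives the addition of generic bounded confounders (Theorem 2).
- When some treatments may be Gaussian, we give a necessary and sufficient condition on the interventions, and an optimal design (Theorem 3 and Corollary 1).
- We remove the Lipschitz condition for light-tailed noise (Theorem 4), and give a consistent estimator of all ACEs that uses only observational samples (Theorem 5).

## 2 Related Work

Saengkyongam and Silva (2020) identify joint effects in Gaussian-noise ANMs from single-variable interventions. Jeunen et al. (2022) go from joint interventions to single-variable effects. Elahi et al. (2024) extend the latter result to treatments that cause one another. Kekić et al. (2025) replace Gaussianity by additivity of the outcome mechanism. All of these results use interventional data. The condition in our Theorem 3 is the pair condition of Hyttinen et al. (2012) for linear models, imposed only on the Gaussian treatments. The design that meets it is due to Spencer (1970).

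Without confounding, observations identify linear non-Gaussian models (Shimizu et al., 2006) and nonlinear ANMs outside an exceptional family (Hoyer et al., 2008a; Peters et al., 2014). Two works with confounding are closest to ours. Chen and Chan (2013) allow Gaussian confounders and non-Gaussian disturbances, but require linear mechanisms. Li, Shen and Pan (2024) allow correlated Gaussian errors, but require sublinear growth, which excludes linear mechanisms.

Other results for linear models forbid confounded edges (Wang and Drton, 2023) or take the graph as known (Tramontano et al., 2024). Zou et al. (2026) use heteroscedasticity. Janzing et al. (2009) study a nonlinear confounder of two variables that do not cause each other. We know of no earlier theorem that recovers an unknown graph and arbitrary Lipschitz mechanisms from observations when all pairs may be confounded.

Several tools are borrowed. The last step of Lemma 3 is the Darmois–Skitovich argument (Kagan et al., 1973). Gassiat, Le Corff and Lehéricy (2022) separate a dependent signal from independent noise through the complex zeros of its characteristic function. Definition 2 strengthens their assumption H2, which corresponds to $\beta=0$. Proposition 1 follows the idea of Capitao-Miniconi et al. (2023) of checking such a condition from the geometry of the support.

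## 3 Background

Let $V=\{1,\dots,n,Y\}$ index $n\ge1$ treatments and the outcome $X_Y=Y$. An ANM has structural equations
$$X_i=f_i(X_{Pa(i)})+U_i,\qquad i\in V,$$
over a directed acyclic graph. The mechanisms $f_i$ are continuous, and $Pa(i)$ consists of the variables on which $f_i$ actually depends. We move constants into the noise, so that $f_i(0)=0$. The outcome is a sink and is never intervened on. A model is *Lipschitz* if every $f_i$ is globally Lipschitz, as linear maps and ReLU networks are.

The *residual map* $F:\mathbb R^V\to\mathbb R^V$ is given by $F_i(x)=x_i-f_i(x_{Pa(i)})$. It is triangular in any topological order. It is therefore a homeomorphism that preserves Lebesgue measure, and it is bi-Lipschitz if the model is Lipschitz. We write a model as $\mathcal M=(F,U)$. Throughout, $e_a$ is a coordinate vector and $\mathrm i=\sqrt{-1}$.

**Definition 1.** A random vector is *smoothed* if its law is the convolution of some law with a Gaussian of positive definite covariance. A *confounded ANM* is an ANM whose noise is smoothed.

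All models below are confounded ANMs unless stated otherwise. For $Q\subseteq V$, the density $q_Q$ of $U_Q$ is then continuous, positive and vanishing at infinity. Under $do(X_S=x_S)$, the remaining variables $Q=V\setminus S$ have density $q_Q(F_Q(x))$. The ACEs are the means $\mathbb E[Y\mid do(X_S=x_S)]$, whenever these exist.

Call a random vector $H$ *light-tailed* if $\mathbb E\exp(\|H\|^{1+\delta})<\infty$ for some $\delta>0$. The *children* of $H\in\mathbb R^V$ are the coordinates that are not almost surely zero.

**Definition 2.** An *irreducible confounder* is a light-tailed $H$ with at least two children and the following property. For all distinct children $i,j$, all $\zeta\in\mathbb C$ and all $\beta\in\mathbb R$, the function
$$t\mapsto \mathbb E\exp\big(\zeta H_i+\mathrm it(H_j+\beta H_i)\big)\tag{1}$$
is not identically zero on $\mathbb R$.

**Definition 3.** A model is *regular* if its noise is given as
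$$U=G+H^{(1)}+\dots+H^{(K)}+E .$$
Here $G\sim\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$, the $H^{(k)}$ are irreducible confounders, the summands are independent, and the *private noises* $E_i$ are independent with arbitrary laws. The model is *Gaussian-confounded* if $K=0$. A treatment $i$ is *Gaussian* if $E_i$ is Gaussian or constant.

None of these ingredients is assumed known. The noise of Elahi et al. (2024) is the case $K=0$, $E=0$. A low-rank Gaussian confounder is covered if each private noise has a Gaussian summand of positive variance, since that summand can be moved into $G$. Irreducibility is typical:

**Proposition 1.** *Fix a set $C$ of at least two children. The following confounders are irreducible:*

1. *every $H$ with Gaussian marginals, whatever its copula;*
2. *every $H$ with $m\ge3$ states of positive probability, for Lebesgue-almost every placement of the states in $\mathbb R^C$;*
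3. *all laws in a dense $G_\delta$ subset of the laws on $[-B,B]^C$, in the weak topology, for any $B>0$.*

## 4 Identifiability of Causal Effects

**Definition 4.** A *design* $\mathcal I$ is a family of sets of treatments that contains $\emptyset$. Two models *agree on* $\mathcal I$ if they have the same distribution under $do(X_S=x_S)$ for all $S\in\mathcal I$ and all $x_S$. The design *identifies* $(F,U)$ within a class if every $(F',U')$ in the class that agrees with it on $\mathcal I$ has $F'=F$.

Since $U=F(X)$, identification also fixes the noise law. It therefore fixes the graph, every interventional distribution and every ACE. Agreement on $S$ is the identity
$$q_Q(F_Q(x))=q'_Q(F'_Q(x))\quad\text{for all }x\in\mathbb R^V,\qquad Q=V\setminus S.\tag{2}$$

One obstacle is easy to see. The model $X_1=U_1$, $Y=f(X_1)+U_Y$ can be rewritten as
$$Y=\big(f(X_1)+X_1\big)+(U_Y-U_1).$$
This preserves the observational distribution and changes the ACE. The rewriting multiplies both $F$ and $U$ by a constant matrix. Our first theorem says that there is no other obstacle.

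### 4.1 Identification without Interventions

**Theorem 1 (Linearization).** *Two Lipschitz confounded ANMs $(F,U)$ and $(F',U')$, possibly with different causal orders, agree on a design $\mathcal I$ if and only if there is an invertible matrix $L$ such that*

1. *$F'=LF$ and $U'\overset{d}{=}LU$;*
2. *$L_{ij}=0$ whenever some $S\in\mathcal I$ contains $j$ but not $i$.*

We sketch the arguments here and give full proofs in the supplementary material. If $b$ is a sink of the second model, then the data contain independent Gaussian noise along the axis $e_b$. A growth estimate for entire functions shows that, in the first model, $b$ must act linearly on its first child. A row operation removes that edge. Repeating this makes $b$ a sink of both models, and induction applies.

It remains to determine $L$. In a regular model, non-Gaussian private noise singles out a coordinate axis, and $L$ must map that axis to an axis. Acyclicity then forces $L=I$.

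**Theorem 2 (Identifiability from observations).** *Let $\mathcal M$ be a regular Lipschitz model with no Gaussian treatment. Then the observational distribution identifies $\mathcal M$ among all regular Lipschitz models.*

*Conversely, let $\mathcal M$ be any Gaussian-confounded Lipschitz model with a Gaussian treatment. Then another Gaussian-confounded Lipschitz model has the same observational distribution and a different $P[Y\mid do(X_1,\dots,X_n)]$.*

Under Gaussian confounding, the theorem thus decides identifiability for every individual model. The private noises may be discrete, skewed or without a mean. The mechanisms may mix linear and nonlinear parts, and their effects may cancel along paths.

### 4.2 Core Interventions for Gaussian Treatments

A design *separates* $j$ if, for every $i\in V\setminus\{j\}$, one of its sets contains $j$ but not $i$.

**Theorem 3 (Necessary and sufficient interventions).** *Fix a set $\Gamma$ of treatments. For a design $\mathcal I$, the following are equivalent.*

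1. *Among regular Lipschitz models, $\mathcal I$ identifies every model whose Gaussian treatments lie in $\Gamma$.*
2. *$\mathcal I$ separates every $j\in\Gamma$.*

*If the second condition fails, then two linear Gaussian-confounded models whose Gaussian treatments are exactly $\Gamma$ agree on $\mathcal I$ and differ in an ACE.*

**Corollary 1.** *Let $k=|\Gamma|$. The minimum number of nonempty sets in such a design is $0$ if $k=0$. Otherwise it is*
$$m(k)=\min\Big\{m\ge1:\binom{m}{\lceil m/2\rceil}\ge k\Big\},$$
*which is $\log_2k+\frac12\log_2\log_2k+O(1)$ as $k\to\infty$.*

An optimal design labels the members of $\Gamma$ with distinct $\lceil m/2\rceil$-subsets of $\{1,\dots,m\}$. Its $r$-th intervention targets the treatments whose label contains $r$. No other treatment is touched, and the count depends on neither $n$ nor the degree of the graph.

Elahi et al. (2024, Theorem 2) give a stronger necessary condition, in which the parents of each treatment are intervened on together. Their proof uses mechanisms that differ at a single point. It therefore concerns discontinuous mechanisms and does not conflict with Theorem 3.

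### 4.3 Arbitrary Continuous Mechanisms

Theorem 1 is false without the Lipschitz condition (Example 1 in Section A.7). For light-tailed noise, a different argument still gives identification.

**Theorem 4.** *Theorems 2 and 3 and Corollary 1 remain true when "Lipschitz model" is replaced throughout by "model with continuous mechanisms and light-tailed private noises".*

The proof uses a complex zero $\zeta$ of the Laplace transform of $E_a$. If $a$ is a sink, then $e^{\zeta X_a}$ has conditional mean zero given the other variables. We show that a variable with a child cannot have both this property and independent Gaussian noise along its axis.

## 5 Estimation from Observational Samples

Let $\mathcal K_B$ be the class of Gaussian-confounded models with $B$-Lipschitz mechanisms, $\Sigma\succeq I/B$ and $\mathbb E\|U\|^2\le B$. Let $P_N$ be the empirical law of $N$ independent observational samples. Choose any $\widehat{\mathcal M}_N\in\mathcal K_B$ whose observational law minimizes the Lévy–Prokhorov distance to $P_N$, up to an error of $1/N$.

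**Theorem 5.** *Suppose the true model lies in $\mathcal K_B$ and has no Gaussian treatment. Almost surely, the mechanisms and all $2^n$ ACE functions of $\widehat{\mathcal M}_N$ converge to the true ones, uniformly on compact sets.*

We make no claim about the rate of convergence or the cost of computing this estimator.

## 6 Conclusion

A Gaussian confounder does not by itself make interventions necessary in an ANM. They are needed only for treatments whose own noise is also Gaussian, and logarithmically many in the number of those treatments suffice. We proved this for Lipschitz mechanisms with arbitrary private noise, and for continuous mechanisms with light-tailed private noise. We have not settled the case in which the mechanisms are non-Lipschitz and the noise is also heavy-tailed.

## A Supplementary Material

### A.1 Classical Facts and Notation

We use three classical theorems. In them, constants count as Gaussian.

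- **Hadamard.** Two nonzero entire functions on $\mathbb C$ of order at most $\rho$, with the same zeros and multiplicities, have quotient $e^{\Pi}$ for a polynomial $\Pi$ of degree at most $\rho$.
- **Marcinkiewicz** (see Kagan et al., 1973). If a characteristic function is the exponential of a polynomial near $0$, then the law is Gaussian.
- **Cramér.** If a sum of two independent variables is Gaussian, then so is each summand.

Since $xy\le x^{1+\delta}+y^{1+1/\delta}$ for $x,y\ge0$, the characteristic function of a light-tailed vector is entire of finite order.

We say that $X$ is *smoothed along $a$* if $X\overset d=W+\sqrt\varepsilon Ze_a$ for some $\varepsilon>0$, with $Z$ standard normal and independent of $W$. Any smaller $\varepsilon$ then works too. Conditioning on other coordinates preserves this property for almost all of their values.

A smoothed vector is smoothed along every coordinate. Its marginals and its invertible linear images are smoothed. If $a$ is a sink of $F$, then
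$$F^{-1}(u+se_a)=F^{-1}(u)+se_a ,\tag{3}$$
so the observed vector of a confounded ANM is smoothed along each sink.

In the lemmas and inductions below, $V$ is any finite index set, with no distinguished outcome.

### A.2 Proof of Theorem 1

**Lemma 1.** *Let $g:\mathbb R\to\mathbb R$ be continuous. Suppose that $(A,B)$ and $(A,B+g(A))$ are both smoothed along the first coordinate. Then $g$ is a polynomial of degree at most two. If $B$ is light-tailed, then $g$ is affine.*

*Proof.* Use the same $\varepsilon$ for both vectors, and let $\varphi$ be the $\mathcal N(0,\varepsilon)$ density. Write $(A,B)\overset d=(W_1+\sqrt\varepsilon Z,W_2)$. For real $t$, the complex measure $\mathbb E[e^{\mathrm itB};A\in\cdot\,]$ has density
$$\Psi_t(x)=\mathbb E\big[e^{\mathrm itW_2}\varphi(x-W_1)\big].$$
This function is entire, and for $|z|=r$,
$$\log|\Psi_t(z)|\le\kappa(r):=\frac{r^2}{2\varepsilon}-\frac12\log(2\pi\varepsilon).$$
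The corresponding function $\Phi_t$ for $(A,B+g(A))$ is entire and obeys the same bound. By continuity,
$$\Phi_t=e^{\mathrm itg}\,\Psi_t\quad\text{on }\mathbb R.\tag{4}$$

Let $T=\{t>0:\mathbb Ee^{\mathrm itB}\neq0\}$. This set contains an interval. For $t\in T$ we have $\int_{\mathbb R}\Psi_t\ne0$, so $m_t=\Phi_t/\Psi_t$ is meromorphic. By (4), its real singularities are removable and $m_t=e^{\mathrm itg}$ on $\mathbb R$. Hence $g$ is real analytic, with
$$g'=\frac{m_t'}{\mathrm it\,m_t}.$$
By the identity theorem, the meromorphic function on the right does not depend on $t\in T$. Any pole is simple, and its residue $\varrho$ satisfies $\mathrm it\varrho\in\mathbb Z$ for all $t\in T$. This forces $\varrho=0$. So $g$ extends to an entire function $\sum_k g_kz^k$, and (4) holds on $\mathbb C$.

On the circle $|z|=r$ we now have
$$t\,|\operatorname{Im}g|=\big|\log|\Phi_t|-\log|\Psi_t|\big|\le\big(\kappa(r)-\log|\Phi_t|\big)+\big(\kappa(r)-\log|\Psi_t|\big).$$
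By Jensen's formula, the circular means of $\log|\Phi_t|$ and $\log|\Psi_t|$ are finite and nondecreasing in $r$. For $k\ge1$, the $k$-th Fourier coefficient of $\operatorname{Im}g$ on the circle has modulus $|g_k|r^k/2$. Therefore, for $r\ge1$,
$$|g_k|r^k\le\frac2t\Big(\frac{r^2}{\varepsilon}+C_t\Big),$$
with $C_t$ independent of $r$. Letting $r\to\infty$ gives $g_k=0$ for $k\ge3$, and $|g_2|\le2/(t\varepsilon)$.

If $B$ is light-tailed, its characteristic function has isolated zeros. Then $T$ is unbounded, so $g_2=0$. ∎

Fix a topological order, and suppose that $a$ has a child. Let $c$ be its *first child* in that order, and let $P$ be the set of predecessors of $c$ other than $a$. Then $P$ contains the parents of $a$ and of all its own members, and $Pa(c)\subseteq P\cup\{a\}$. In particular, conditioning on $X_P=x_P$ is the same as conditioning on $U_P=F_P(x_P)$.

**Lemma 2.** *Suppose the observed vector of a confounded ANM is smoothed along $a$, and let $c$ and $P$ be as above.*

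1. *If $f_c$ is Lipschitz, then $f_c=\alpha(x_P)+\beta x_a$ for a constant $\beta$.*
2. *If $U_c$ is light-tailed, then $f_c=\alpha(x_P)+\beta(x_P)x_a$ with $\alpha$ and $\beta$ continuous.*

*Proof.* Condition on $X_P=x_P$. Put $A=f_a(x_P)+U_a$, $B=U_c$ and $g=f_c(x_P,\cdot)$. For almost every $x_P$, the vector $(A,B)$ is smoothed along its first coordinate because $U$ is smoothed. The vector $(A,B+g(A))=(X_a,X_c)$ has the same property by hypothesis.

By Lemma 1, $g$ has degree at most two. In the first case $g$ is Lipschitz, hence affine. In the second case $B$ is conditionally light-tailed for almost every $x_P$, so $g$ is again affine. Since $X_P$ has a positive density and $f_c$ is continuous, $f_c=\alpha(x_P)+\beta(x_P)x_a$ everywhere, with continuous $\alpha$ and $\beta$.

If $f_c$ is Lipschitz, then $f_c(x_P,x_a)-f_c(\tilde x_P,x_a)$ is bounded in $x_a$. Hence $\beta(x_P)=\beta(\tilde x_P)$. ∎

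**Observational agreement gives $F'=LF$.** We prove the following by induction on $|V|$: if $F$ and $F'$ are Lipschitz residual maps, and $U=F(X)$ and $U'=F'(X)$ are both smoothed, then $F'=LF$ for an invertible $L$. For $|V|=1$, both maps are the identity.

Let $b$ be a sink of $F'$, so that $X$ is smoothed along $b$. Fix a topological order for $F$. If $b$ has a child in $F$, let $c$ be the first one. By Lemma 2, $F_c$ has a constant slope $-\beta$ in $x_b$. Replace $F_c$ by $F_c+\beta F_b$.

The result is a Lipschitz residual map for the same order, and its $c$-th component does not depend on $x_b$. Its noise is an invertible linear image of $U$, so it is still smoothed. After finitely many such row operations, $b$ has no children. We may therefore assume that $b$ is a sink of both maps.

The induction hypothesis, applied to $X_{-b}$, gives $F'_{-b}=L_0F_{-b}$. The difference $F'_b-F_b$ does not depend on $x_b$. It thus equals $h\circ F_{-b}$ for a Lipschitz function $h$ with $h(0)=0$. Consider
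$$\tilde X=\big(U_{-b},\,h(U_{-b})+U_b\big)=\big(L_0^{-1}U'_{-b},\,U'_b\big).$$
The first expression shows that $\tilde X$ follows a confounded ANM with noise $U$ and the single mechanism $h$. The second shows that $\tilde X$ is smoothed. By Lemma 2, $h$ has a constant slope in each variable on which it depends. So $h$ is linear, which completes the induction.

For two models with the same observational law, we conclude that $F'=LF$ and $U'\overset d=F'(X)=LF(X)\overset d=LU$.

**The remaining interventions.** Let $S\in\mathcal I$ and $Q=V\setminus S$. Substituting $u=F(x)$ into (2) gives
$$q_Q(u_Q)=q'_Q(L_{QQ}u_Q+L_{QS}u_S)\quad\text{for all }u.$$
The left side is positive and does not depend on $u_S$, while $q'_Q$ vanishes at infinity. Hence $L_{QS}=0$.

Conversely, suppose $L$ satisfies both conditions. Then $L_{QS}=0$, so $L_{QQ}$ is invertible. Couple the models by $U'=LU$. Under $do(X_S=x_S)$, the systems $F_Q(x)=U_Q$ and $F'_Q(x)=U'_Q$ then have the same solution. ∎

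### A.3 Proofs of Theorems 2 and 3 and Corollary 1

**Lemma 3.** *Let $U$ and $U'$ be noises of regular models with $|V|\ge2$, and let $U'\overset d=LU$ with $L$ invertible. If $E_a$ is not Gaussian, then $Le_a$ is parallel to a coordinate axis.*

*Proof.* Let $\chi$ and $\chi'$ be the characteristic functions of $L\sum_kH^{(k)}$ and $\sum_kH'^{(k)}$. Both are entire on $\mathbb C^V$, of order at most some finite $\rho$. Let $\psi_j$ and $\tilde\psi_j$ be the logarithms, near $0$, of the characteristic functions of $E_j$ and $E'_j$. For real $t$ near $0$,
$$\log\frac{\chi'(t)}{\chi(t)}=\sum_j\psi_j(\langle Le_j,t\rangle)-\sum_j\tilde\psi_j(t_j)+\Pi_0(t),\tag{5}$$
where $\Pi_0$ is a polynomial of degree at most two. The pairing $\langle\cdot,\cdot\rangle$ is bilinear. List the vectors $Le_j$ and $e_j$ as $w_1,\dots,w_m$, with $w_1=Le_a$ and $m=2|V|\ge4$.

Steps 1 and 2 show that the left side of (5) is a polynomial. For Gaussian-confounded models it is zero, and these steps can be skipped.

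*Step 1: neither $\chi$ nor $\chi'$ vanishes on a complex hyperplane with a real normal.* Otherwise, the characteristic function of a single irreducible confounder $H$ would vanish on some hyperplane $\{\langle w,t\rangle=\zeta\}$ with real $w\ne0$. The vector $w$ must be supported on the children of $H$. If it were not, the hyperplane would contain a point where that characteristic function equals $1$.

Choose a child $i$ with $w_i\ne0$, and another child $j$. For $s\in\mathbb R$, evaluate at $t_j=s$, $t_i=(\zeta-w_js)/w_i$, with all other coordinates zero. Then (1) vanishes identically for the parameters $\mathrm i\zeta/w_i$ and $-w_j/w_i$. This contradicts irreducibility.

*Step 2: $\chi'/\chi$ is the exponential of a polynomial.* Choose any real vectors $d_k\perp w_k$, and put $D=\partial_{d_1}\cdots\partial_{d_m}$. This operator annihilates the right side of (5), in the sense of distributions. So the meromorphic function $D\log(\chi'/\chi)$ vanishes on all of $\mathbb C^V$.

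Suppose $\chi'/\chi$ has a nonzero divisor. Near a smooth point of that divisor, $\chi'/\chi$ is a nonvanishing holomorphic function times $\theta^r$. Here $r\ne0$ is an integer, $\theta$ is holomorphic with $\nabla\theta\ne0$, and $\Omega=\{\theta=0\}$ is connected. Multiplying $D\log(\chi'/\chi)=0$ by $\theta^m$ and restricting to $\Omega$ gives
$$r(-1)^{m-1}(m-1)!\prod_{k=1}^m\partial_{d_k}\theta=0\quad\text{on }\Omega.$$
This holds for every choice of the $d_k$. A product of nonzero holomorphic functions on $\Omega$ is nonzero. Hence there is a $k$ such that $\partial_d\theta=0$ on $\Omega$ for all real $d\perp w_k$.

It follows that $\Omega$ is an open piece of a hyperplane with normal $w_k$. One of $\chi,\chi'$ vanishes on $\Omega$, and hence on the whole hyperplane. This contradicts Step 1.

Therefore $\chi'/\chi=e^\Pi$ with $\Pi$ entire. By Hadamard's theorem, $\Pi$ has degree at most $\rho$ on every complex line through $0$. So $\Pi$ is a polynomial.

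*Step 3: conclusion.* Suppose $w_1$ is parallel to no axis. Since $L$ is invertible, $w_1$ is then parallel to no other $w_k$. For $k\ge2$, choose $d_k\perp w_k$ with $\langle d_k,w_1\rangle\ne0$. Applying $\partial_{d_2}\cdots\partial_{d_m}$ to (5) shows that the distributional derivative $\psi_a^{(m-1)}$ is a polynomial near $0$. So $\psi_a$ is a polynomial near $0$, and $E_a$ is Gaussian by Marcinkiewicz's theorem. This is a contradiction. ∎

**Proof of sufficiency in Theorem 3.** Let $\mathcal M$ have its Gaussian treatments in $\Gamma$, and let $\mathcal M'$ agree with it on $\mathcal I$. Take $L$ from Theorem 1. Every column of $L$ is parallel to an axis:

- For a treatment outside $\Gamma$, this is Lemma 3.
- For $j\in\Gamma$, separation gives $L_{ij}=0$ for all $i\ne j$.
- For the common sink $Y$, equation (3) gives $Le_Y=e_Y$.

Hence $F'_{\pi(j)}=\lambda_jF_j$ for a permutation $\pi$ and nonzero numbers $\lambda_j$. The left side depends on $x_{\pi(j)}$, so $\pi(j)$ is either $j$ or a parent of $j$ in $\mathcal M$. Acyclicity forces $\pi$ to be the identity. Comparing slopes in $x_j$ gives $\lambda_j=1$. Thus $F'=F$. ∎

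**Proof of necessity in Theorem 3.** Suppose that $j\in\Gamma$, that $i\ne j$, and that every $S\in\mathcal I$ containing $j$ also contains $i$. Define $\mathcal M$ by $f_k=0$ for all treatments, $f_Y=\sum_{k=1}^nx_k$, and $U=G+E$ with $G$ standard Gaussian. Let $E_k=0$ for $k\in\Gamma\cup\{Y\}$, and let $E_k$ be uniform on $\{\pm1\}$ otherwise.

Put $L=I-e_ie_j^{\top}$. The model $(LF,LU)$ has $f'_i=f_i+x_j$ and noise $LG+E$. It is therefore Gaussian-confounded, with the same Gaussian treatments. It agrees with $\mathcal M$ on $\mathcal I$ by Theorem 1. However, $\mathbb E[Y\mid do(X_j=x)]$ equals $x$ in one model and $2x$ in the other. ∎

**Proof of Theorem 2.** The first part is Theorem 3 with $\Gamma=\emptyset$ and $\mathcal I=\{\emptyset\}$.

For the converse, let $j$ be a Gaussian treatment. Absorb $E_j$ into $G$, so that $E_j=0$, and put $L=I-e_Ye_j^\top$. Then $(LF,LG+E)$ is a Gaussian-confounded Lipschitz model with the same observational law.

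Under the joint intervention, the two outcomes are $f_Y(x)+U_Y$ and $f_Y(x)+F_j(x)+U_Y-U_j$. Their laws coincide for at most one value of $F_j(x)$, and $F_j$ takes all real values. ∎

**Proof of Corollary 1.** For $k=0$, the design $\{\emptyset\}$ suffices. Let $k\ge1$, and suppose the design has $m$ nonempty sets. Label each treatment by the sets that contain it. Separation makes the labels of $\Gamma$ nonempty and pairwise incomparable. So $m\ge1$, and Sperner's theorem gives $k\le\binom m{\lceil m/2\rceil}$. The design in Section 4.2 separates every member of $\Gamma$ with $m(k)$ sets. Stirling's formula gives the asymptotics. ∎

### A.4 Proof of Theorem 4

**Lemma 4.** *Let $\mathcal M$ and $\mathcal M'$ be regular models with light-tailed private noises that agree on $\mathcal I$. Let $a$ be a sink of $\mathcal M$. If $\mathcal I$ separates $a$, or if $E_a$ is not Gaussian, then $a$ is a sink of $\mathcal M'$.*

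*Proof.* Suppose not. Let $c$ be the first child of $a$ in $\mathcal M'$, with $P$ as in Section A.2.

*Case 1: $\mathcal I$ separates $a$.* Take $S\in\mathcal I$ with $a\in S$ and $c\notin S$, and put $Q=P\setminus S$. Under $do(X_S=x_S)$ in $\mathcal M'$, the pair $(X_Q,X_c)$ has the continuous density
$$q'_{Q\cup\{c\}}\big(F'_Q(x_P),\,x_c-f'_c(x_P,x_a)\big).$$
This does not depend on $x_a$, because $a$ is a sink of $\mathcal M$. A positive function that vanishes at infinity has no nonzero period. So $f'_c$ does not depend on $x_a$, a contradiction.

*Case 2: $E_a$ is not Gaussian.* The vector $X$ is smoothed along $a$. Lemma 2 therefore gives $f'_c=\alpha(x_P)+\beta(x_P)x_a$, where $\beta\ne0$ on a nonempty open set $O$. If $P=\emptyset$, all conditioning below is vacuous.

By the theorems of Hadamard and Marcinkiewicz, $\mathbb Ee^{\zeta E_a}=0$ for some $\zeta\in\mathbb C$. In $\mathcal M'$ we have $X_a=f'_a(X_P)+U'_a$, so $X_a$ has all exponential moments given $X_P$. In $\mathcal M$, equation (3) gives $X=W+E_ae_a$ with $W$ independent of $E_a$. Hence, for almost every $x_P$,
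$$\mathbb E\big[e^{\zeta X_a+\mathrm itX_c}\mid X_P=x_P\big]=0\quad\text{for all real }t.$$
Write $u=F'_P(x_P)$ and $\beta=\beta(x_P)$. In terms of $\mathcal M'$, this says
$$\mathbb E\big[e^{(\zeta+\mathrm it\beta)U'_a+\mathrm itU'_c}\mid U'_P=u\big]=0\quad\text{for all real }t.\tag{6}$$

Call the confounders of $\mathcal M'$ and the vectors $E'_je_j$ its *sources*. Write $U'=N+R$, where $N$ is the sum of the sources that have $a$ as a child and have no child in $P$. Then $N$ is independent of $R$, and $U'_P=R_P$. Each source $H$ in $N$ thus contributes to (6) the factor
$$\mathbb E\,e^{(\zeta+\mathrm it\beta)H_a+\mathrm itH_c},$$
which is entire in $t$. For $x_P\in O$, this factor is not identically zero. If $c$ is a child of $H$, this is irreducibility. Otherwise the factor equals $1$ at $t=\mathrm i\zeta/\beta$.

Divide these factors out of (6), away from their isolated zeros, and let $t\to0$. We obtain
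$$\mathbb E\big[e^{\zeta R_a}\mid R_P=u\big]=0\quad\text{for almost every }u\in F'_P(O).$$
The vector $R$ is smoothed, so the complex measure $\mathbb E[e^{\zeta R_a};R_P\in\cdot\,]$ is a Gaussian convolution and has a real analytic density. That density vanishes on an open set, hence everywhere. Taking Fourier transforms,
$$\mathbb E\,e^{\zeta R_a+\mathrm i\langle s,R_P\rangle}=0\quad\text{for all }s\in\mathbb R^P.$$

The left side is a product of entire functions of $s$, one for $G'$ and one for each source in $R$. None of them is identically zero:

- The Gaussian factor never vanishes.
- A source that does not have $a$ as a child gives $1$ at $s=0$.
- Any other source in $R$ is a confounder whose children include $a$ and some $j\in P$. By (1) with $\beta=0$, its factor is not identically zero along the $j$-th axis.

So the product is not identically zero, a contradiction. ∎

**Proof of Theorem 4.** We prove the following by induction on $|V|$. Let $\mathcal M,\mathcal M'$ be regular models with light-tailed private noises that agree on $\mathcal I$. Suppose that every vertex, except possibly one common sink, is separated by $\mathcal I$ or has non-Gaussian private noise in $\mathcal M$. Then $F'=F$.

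The case $|V|=1$ is trivial. Let $a$ be the exceptional vertex if there is one, and any sink of $\mathcal M$ otherwise. By Lemma 4, $a$ is a sink of both models.

Delete $a$ from both models and from all sets of the design. This preserves agreement and separation. A confounder that is left with one child is merged into that child's private noise. By Cramér's theorem, non-Gaussian private noise stays non-Gaussian. The induction hypothesis now gives $F'_{-a}=F_{-a}$.

It follows that $F'\circ F^{-1}(u)=(u_{-a},\,u_a-h(u_{-a}))$ for a continuous $h$ with $h(0)=0$. Composing (2) with $F^{-1}$ shows that the models $(\mathrm{id},U)$ and $(F'\circ F^{-1},U')$ agree on $\mathcal I$. Every $j\ne a$ is a sink of the first model, so by Lemma 4 it is a sink of the second. Thus $h=0$ and $F'=F$.

Taking $Y$ as the exceptional vertex proves sufficiency. The counterexamples in Section A.3 preserve continuity and light tails, so they prove necessity here as well. The proof of Corollary 1 is unchanged. ∎

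### A.5 Proof of Theorem 5

Almost surely, $P_N$ converges weakly to the true observational law. On this event, so does the observational law of $\widehat{\mathcal M}_N$, because the true model lies in $\mathcal K_B$.

Center the private noises by moving their means into $\mu$. Then $\mu$, $\Sigma$ and the private variances are bounded over $\mathcal K_B$. By the Arzelà–Ascoli and Prokhorov theorems, every subsequence has a further subsequence along which:

- the topological order is constant;
- the mechanisms converge locally uniformly;
- $\mu$, $\Sigma$ and the private noise laws converge.

The limit is a Gaussian-confounded Lipschitz model, since $\Sigma\succeq I/B$. The inverse residual maps converge locally uniformly, so the limit has the true observational law. By Theorem 2, it has the true mechanisms and the true noise law. Hence both converge along the whole sequence.

Under $do(X_S=x_S)$, the outcome of $\widehat{\mathcal M}_N$ is a function of $(x_S,U)$. These functions vanish at $0$, share a Lipschitz constant, and converge locally uniformly. The second-moment bound gives uniform integrability, so the ACEs converge pointwise. The ACEs also share a Lipschitz constant, so they converge uniformly on compact sets. ∎

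### A.6 Proof of Proposition 1

For part 1, $H$ is sub-Gaussian and hence light-tailed. At $t=0$, (1) equals $\mathbb Ee^{\zeta H_i}\ne0$.

For part 2, project the states onto two coordinates $i,j$. For almost every placement, the projected points are distinct, and no two segments between them are parallel. Then $H_j+\beta H_i$ takes equal values on at most one pair of states. Since $m\ge3$, some value is taken at exactly one state. So (1) is a finite exponential sum in $t$ in which some frequency has a nonzero coefficient.

For part 3, let $\mathcal R_r$ be the set of laws for which (1) vanishes identically for some distinct $i,j\in C$ and some $|\zeta|,|\beta|\le r$. Compactness of the cube and of the parameter range makes $\mathcal R_r$ weakly closed. The complement of $\bigcup_{r\in\mathbb N}\mathcal R_r$ is therefore a $G_\delta$ set, and it is dense by part 2. Its intersection with the dense open set of laws whose children are exactly $C$ consists of irreducible confounders. ∎

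### A.7 Examples Showing That the Assumptions Are Needed

**Example 1 (Theorem 1 needs a restriction on the mechanisms).** Let $Z\in\mathbb R$ and $A,N\in\mathbb R^2$ be independent standard Gaussians. Let $R(z)$ be the rotation by the angle $z$, and put $B=R(Z)A+N$. Then $B\sim\mathcal N(0,2I)$ is independent of $Z$. Moreover, $A=\frac12R(Z)^\top B+N'$, where $N'\sim\mathcal N(0,I/2)$ is independent of $(Z,B)$. These are two ANMs for $(Z,A,B)$ whose residual maps are not linearly related.

**Example 2 (Theorem 2 needs irreducibility).** This ambiguity is known from linear models (Hoyer et al., 2008b). Let $S,T$ be independent random signs, independent of $G$. Put $X_1=G_1+S+T$ and $Y=G_Y+T$, so that $X_1$ has no effect and the confounder is $(T,T)$. We can also write $Y=X_1+(G_Y-G_1)-S$. In this model $X_1$ has effect one, its private noise is $T$, and the confounder is $(S,-S)$.

**Example 3 (Theorem 2 needs the Gaussian summand).** Let $(H_1,H_Y)$ be uniform on the points $(0,0)$, $(\frac14,2)$ and $(\frac12,0)$. Let $S$ be an independent random sign, and put $X_1=H_1+S$ and $Y=H_Y$. Then also
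$$Y=\sin(2\pi X_1)+\big(H_Y-\sin(2\pi H_1)\big).$$
Both confounders are supported on the vertices of a nondegenerate triangle, so both are irreducible by the argument in Section A.6. The two ACEs differ on the support of $X_1$.

**Example 4 (non-Gaussian confounders need light tails).** Take $(X_1,Y)=U=G^1+G^2+E$. Here $G^1,G^2$ are standard Gaussian vectors, $E$ has independent standard Laplace coordinates, and the three summands are independent. Let $L(u_1,u_Y)=(u_1,u_Y-u_1)$, and let $r$ be the density of $L(G^2+E)$.

The logarithm of the Laplace density is Lipschitz, so every partial derivative of $r$ is bounded by a multiple of $r$. For small $b\in(0,1)$, the function
$$r_b=(1-b^2\partial_1^2)(1-b^2\partial_Y^2)\,r$$
is therefore a probability density between $r/2$ and $2r$.

Comparing characteristic functions gives $LU\overset d=LG^1+H+E'$, where $H$ has density $r_b$ and $E'$ has independent Laplace coordinates of scale $b$. The transforms $\mathbb Ee^{\zeta H_i}$ converge absolutely exactly for $|\operatorname{Re}\zeta|<1$, and have no zeros there. So $H$ has exponential tails, and (1) is nonzero at $t=0$ wherever it is defined. Yet the model with $f_Y(x)=x$ and noise $LU$ has the same observational law as the model with $f_Y=0$ and noise $U$.
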